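# Tight Feasibility Guarantees for Risk-Aware Constrained Reinforcement Learning with Quantile-Level-Driven Policies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Risk-constrained reinforcement learning (RL) benefits from policies that react to the cost already incurred. Yang, Jin, Tang and Fan (AAMAS 2024) give the policy the quantile level of this cost, and show that one improvement step under state-level constraints is approximately feasible. Their guarantee covers CVaR, has an implicit slack, and requires the policy's log-Lipschitz coefficient $L$ to shrink with the trust-region radius $\delta$. In this work, we determine the order of the worst-case violation for all $\delta$, $L$ and horizons $T$. For bounded total cost, and for every distortion risk measure with bounded weights other than the mean, it is

$$\Theta\big(\min\{1,\ \delta T,\ \delta LT,\ L\sqrt T\}\big).$$

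The upper bound has explicit constants and allows discontinuous policies. It holds both for the original state-level constraints and for a version that every feasible current policy satisfies. The matching lower bound, proved for the latter version, uses an update that only moves probability between actions with identical future cost distributions. Finally, recalibrating the quantile levels after the update removes the violation.

## KEYWORDS

Constrained Reinforcement Learning, Distortion Risk Measures, Trust Regions, Rank-Based Dynamics

## 1 INTRODUCTION

An agent that collects reward over time usually has to respect limits on energy, expense or damage. The Constrained Markov Decision Process (CMDP) expresses such limits through the expected total cost [2]. Safety-critical tasks replace the expectation by a risk measure such as Conditional Value-at-Risk (CVaR) [4, 12].

However, good decisions under a risk constraint depend on the cost accumulated so far. Yang et al. [17] therefore let the policy read the *quantile level* of the accumulated cost. They update it by Decomposed Constrained Policy Improvement (DCPI), which imposes constraints state by state. Their main theorem [17, Thm. 5.2] concerns CVaR at level $\xi$ with threshold $d$. It assumes positive action probabilities, probability ratios in $[1-\delta,1+\delta]$, and policies that are log-Lipschitz in the quantile level with coefficient $L=L_\delta\delta$. It then bounds the new risk by $d/(1-\delta)+D(\delta,\xi,T)$, where $D$ is the value of an auxiliary optimization problem and tends to zero with $\delta$.

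Nevertheless, the condition $L=L_\delta\delta$ makes the policy ignore the quantile level in the very limit in which the bound becomes accurate. The obstacle to removing it is a feedback loop. An update changes the accumulated cost distribution, hence the quantile levels, hence the later actions. We call this effect *quantile drift*. A direct Grönwall estimate of the drift grows exponentially in $L^2T$ and gives nothing for threshold policies.

This paper finds the order of the constraint violation that quantile drift can cause. We make three contributions.

- We prove an explicit feasibility guarantee for every distortion risk measure with bounded weights and every $L\in[0,\infty]$, without positivity (Thm. 5.2). The slack is $O(\delta T)$ for arbitrary measurable policies, and $O(\delta^2T)$ when $L=L_\delta\delta$.
- We prove a lower bound that matches in $\delta$, $L$ and $T$ simultaneously, with no logarithmic gap, for each such risk measure except the mean (Thm. 5.3).
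- We identify two cases of exact feasibility. The hypotheses of [17] already force zero slack, because they are very restrictive (Prop. 3.1). Without them, one recalibration of the quantile levels gives zero slack (Cor. 5.4).

## 2 PROBLEM FORMULATION

We work with a CMDP with standard Borel state and action spaces, transition kernel $p$, bounded reward, and bounded cost $c\ge0$. Decisions are made at steps $0,\dots,T-1$. The step index is part of the state, and all trajectories start at $s_0$ and end in one terminal state. The accumulated cost is $Z_t=\sum_{j<t}c(s_j,a_j)$.

For a law $\mu$ of a state-cost pair $(s,z)$, let $m_\mu$ be its state marginal and $F_\mu(\cdot|s)$ its conditional distribution function. For $u\in[0,1]$, set

$$\tau_\mu(s,z,u)=(1-u)F_\mu(z^-|s)+uF_\mu(z|s).$$

If $(s,z)\sim\mu$ and $u$ is an independent uniform variable, then $\tau_\mu$ is uniform and independent of $s$, and $z=F_\mu^{-1}(\tau_\mu|s)$ almost surely [13].

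**Definition 2.1** (Quantile-level-driven policy, after [17])**.** Such a policy is a kernel $\pi(\cdot|x)$ with input $x=(s,\tau)$. At step $t$, let $\mu_t$ be the law of $(s_t,Z_t)$ produced by the earlier steps. The agent draws a fresh uniform $u_t$, forms $x_t=(s_t,\tau_{\mu_t}(s_t,Z_t,u_t))$, and samples $a_t\sim\pi(\cdot|x_t)$. We write $\mu_{t+1}=\Gamma^\pi\mu_t$.

An atom of the accumulated cost occupies an interval of quantile levels, and $u_t$ selects one of them. Sec. 5.1 discusses the alternative convention $u_t\equiv1$.

Let $g$ be a probability density on $[0,1]$, bounded by $G$, and let $h(v)=\int_{1-v}^1g$. The distortion risk of a cost $X\ge0$ is

$$\Phi[X]=\int_0^1F_X^{-1}(\tau)g(\tau)\,d\tau=\int_0^\infty h\big(\mathbb P(X>y)\big)\,dy .$$

The Risk-Aware Constrained Optimization (RACO) problem is to maximize the expected reward subject to $\Phi[Z_T]\le d$. In [17] the risk is conditioned on the first action and then averaged. Except in Prop. 3.1, we let $s_0$ have a single action, so the two forms agree.

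Write $W_1(X,Y)=\int_0^1|F_X^{-1}-F_Y^{-1}|=\int_{\mathbb R}|F_X-F_Y|$ for the Wasserstein distance. Then

$$|\Phi[X]-\Phi[Y]|\le G\,W_1(X,Y).\tag{1}$$

**One improvement step.** Let $\pi=\pi_k$ be the current policy and $\pi'=\pi_{k+1}$ the new one. Their state-cost laws are $\mu_t,\mu'_t$, and their total costs are $C,C'$. Fix $B$ with $C\le B$ almost surely. For $x=(s,\tau)$ at step $t$, put $z(x)=F^{-1}_{\mu_t}(\tau|s)$. Starting from $(s,z(x))$, take action $a$ and then follow $\pi$ with its maps $\tau_{\mu_j}$. We denote the future cost by $C^\pi(x,a)$ and the expected future reward by $Q^\pi(x,a)$. All these critics are taken to be exact.

**Assumption 2.2.** For some $\delta\in[0,1)$ and $L\in[0,\infty]$, the following inequalities between measures hold for all arguments:

$$(1-\delta)\pi(\cdot|x)\le\pi'(\cdot|x)\le(1+\delta)\pi(\cdot|x),\qquad \pi'(\cdot|s,\tau)\le e^{L|\tau-\tilde\tau|}\pi'(\cdot|s,\tilde\tau).$$

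For $L=\infty$ the second condition is omitted.

We use the convention $0\cdot\infty=0$ and write

$$\eta=\tfrac12\log\tfrac{1+\delta}{1-\delta},\qquad \ell=\min\{L,1\},\qquad \varepsilon=\min\{\eta T,\ \eta LT,\ L\sqrt T\}.$$

For $\delta\le1/2$ we have $\delta\le\eta\le1.1\,\delta$.

**Generality of the setting.** CVaR corresponds to $g=\mathbf 1_{[\xi,1]}/(1-\xi)$. Since $g$ need not be monotone, risk-seeking and trimmed measures are included. Since $L=\infty$ is allowed, so are policies that switch abruptly to a safe action above some quantile level.

## 3 LIMITATIONS OF THE EXISTING GUARANTEE

DCPI maximizes $\langle\pi'(\cdot|x),Q^\pi(x,\cdot)\rangle$ at every $x=(s,\nu)$ subject to

$$z(x)+\big\langle\pi'(\cdot|x),\,F^{-1}_{C^\pi(x,\cdot)}(1-\nu+\tau)\big\rangle\le d\qquad\forall\,\tau\in[0,\nu]\cap\operatorname{supp}g.\tag{2}$$

As in Algorithm 1 of [17], the initial input $x_0=(s_0,1)$ is included. The right-hand side in [17] is $d/(g_c(\tau)\int g_c)$ for a weight function $g_c$. Whether the CVaR weights are read as an indicator or as a density, that constraint implies (2) once $g_c$ and $d$ are divided by $\int g_c$.

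**Proposition 3.1.** *Suppose that $1\in\operatorname{supp}g$, that $\pi(a|x)>0$ for all $x,a$, and that (2) holds at $x_0$. Then $\mathbb E_{a_0\sim\pi'(\cdot|x_0)}\Phi[C^{\pi'}(x_0,a_0)]\le d$, under either convention for atoms.*

Thus the conclusion of [17, Thm. 5.2] holds with $d$ in place of $d/(1-\delta)+D$. The proof in Appendix A.1 shows why: these hypotheses make *every* continuation after the first action feasible. An informative guarantee must drop positivity or replace (2), and we will do both. Once positivity is dropped, some slack is necessary.

**The Two-Room Exchange (TRE) environment.** Let $n=T-3\ge1$ and $\delta n\le1$. In the first two steps, the agent pays a cost of 0 or 1, called its *type*, and enters room $+$ or room $-$. Type and room are independent and uniform. From then on the state records only the room and the time.

In each of the next $n$ steps the agent chooses a room at no cost. Under $\pi$, it stays if $\tau\in[1/4,3/4]$ and otherwise chooses uniformly. At the last step it may pay one more unit, and $\pi$ does so exactly when $\tau\le1/2$. Each room always contains equal masses of the two types, so $C\equiv1$. Set $d=1$.

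The policy $\pi'$ differs only in the $n$ middle steps. It chooses room $+$ with probability $(1+\delta)/2$ if $\tau>3/4$, and with probability $(1-\delta)/2$ if $\tau<1/4$. Every constraint in (2) holds with equality.

Give a final reward of 1 for not paying in room $+$ or for paying in room $-$. Under $\pi$, either type keeps its room with probability $3/4$ per step. So type 1 strictly prefers $+$ and type 0 strictly prefers $-$, and $\pi'$ is the greedy DCPI update within the trust region.

Under $\pi'$, both rooms keep mass $1/2$. Suppose the type-1 masses are $1/4+e$ in room $+$ and $1/4-e$ in room $-$, with $0\le e\le1/8$. The top quarter of each room is then of type 1 and the bottom quarter is of type 0. The next type-1 mass in room $+$ is

$$\Big(\frac14+e-\frac18\Big)+\frac14\cdot\frac{1+\delta}2=\frac14+e+\frac\delta8 .$$

After $n$ steps, $e=\delta n/8$, and the last step gives $\mathbb P(C'=2)=\mathbb P(C'=0)=\delta n/8$. For CVaR with $\xi\ge1/8$,

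$$\Phi[C']=d+\min\Big\{1,\ \frac{\delta(T-3)}{8(1-\xi)}\Big\}.\tag{3}$$

## 4 STABILITY OF BACKWARD COST DISTRIBUTIONS

The violation in TRE comes entirely from the movement of the accumulated (backward) cost distributions. We control this movement with two estimates. One prevents old errors from growing, and the other bounds the creation of new errors.

### 4.1 Transport and Entropy Estimates

For state-cost laws with $m_\nu\ll m_\mu$, define

$$\mathcal W(\nu,\mu)=\int W_1\big(\nu(\cdot|s),\mu(\cdot|s)\big)\,m_\nu(ds),\qquad J(\nu,\mu)=\int \mathrm{KL}\big(\nu(\cdot|s)\,\|\,\mu(\cdot|s)\big)\,m_\nu(ds).$$

**Lemma 4.1.** *If $\nu$ and $\mu$ have the same state marginal, then so do $\Gamma^{\pi'}\nu$ and $\Gamma^{\pi'}\mu$, and $\mathcal W(\Gamma^{\pi'}\nu,\Gamma^{\pi'}\mu)\le\mathcal W(\nu,\mu)$.*

**Lemma 4.2.** *Under Assump. 2.2,*

$$\mathrm{KL}(\Gamma^{\pi'}\nu\,\|\,\Gamma^\pi\mu)\le \mathrm{KL}(\nu\|\mu)+\eta^2+\tfrac12L^2J(\nu,\mu).$$

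Appendices A.2 and A.3 contain the proofs.

### 4.2 Restarting the Entropy Estimate

Neither lemma suffices alone. The first needs a common policy and equal state marginals, and iterating the second costs a factor $e^{L^2T/2}$. We therefore restart the entropy estimate every $\lceil\ell^{-2}\rceil$ steps and carry earlier errors forward with Lemma 4.1.

The state marginals still differ at each restart, and paying for that difference in every block would be too expensive. However, a block is charged only for the *decrease* in the relative entropy of the marginals, plus $\eta^2$ per step. These charges telescope.

**Lemma 4.3.** *Under Assump. 2.2 with $L>0$, we have $W_1(C',C)\le B\eta\sqrt{T\lceil\ell^2T\rceil}$.*

See Appendix A.4 for the proof.

## 5 TIGHT GUARANTEE FOR DECOMPOSED CONSTRAINED POLICY IMPROVEMENT

### 5.1 State-Level Constraints and the Main Results

We first give an alternative to (2) that remains useful for positive policies. Let $S(y)=\mathbb P(C>y)$, and define the tail advantage

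$$A(y|x)=\big\langle\pi'(\cdot|x)-\pi(\cdot|x),\ \mathbb P\big(z(x)+C^\pi(x,\cdot)>y\big)\big\rangle .$$

Choose convex $G$-Lipschitz functions $H_y:\mathbb R\to\mathbb R$, measurably in $y$, with $H_y\ge h$ on $[0,1]$ and equality at $S(y)$. The choice $H_y(v)=h(S(y))+G(v-S(y))_+$ always works. For concave $h$, one can use a tangent line. The state-level constraint is

$$\int_0^BH_y\big(S(y)+T\,A(y|x)\big)\,dy\le d\qquad\forall x.\tag{4}$$

This is one convex constraint on $\pi'(\cdot|x)$. The choice $\pi'=\pi$ satisfies it exactly when $\pi$ is feasible. For CVaR, tangent lines turn it into

$$\big\langle\pi'(\cdot|x)-\pi(\cdot|x),\ \mathbb E\big(z(x)+C^\pi(x,\cdot)-F_C^{-1}(\xi)\big)_+\big\rangle\le\frac{(1-\xi)(d-\Phi[C])}{T}.$$

This special case combines the Lyapunov constraint of [5] with the risk advantage of [8].

Both (2) and (4) certify an auxiliary process. In the *frozen run*, actions are drawn from $\pi'$, but quantile levels are computed with the old maps $\tau_{\mu_t}$. Let $C^\circ$ be its total cost.

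**Lemma 5.1.** *Under Assump. 2.2, constraint (4) implies $\Phi[C^\circ]\le d$. If $1\in\operatorname{supp}g$, constraint (2) implies the same, and it also implies $C\le d$ almost surely.*

The main theorem passes from the frozen run to the actual one. Both results are proved in Appendix A.5.

**Theorem 5.2** (Feasibility guarantee)**.** *Under Assump. 2.2, $W_1(C',C^\circ)\le2B\varepsilon$. Consequently, if $\pi'$ satisfies (4), then*

$$\Phi[C']\ \le\ d+2GB\,\min\{\eta T,\ \eta LT,\ L\sqrt T\}.$$

*If instead $\pi'$ satisfies (2) and $1\in\operatorname{supp}g$, the same bound holds with $B=d$.*

Feasibility of $\pi$ is not assumed under (4), so the slack does not accumulate over iterations in which (4) is met. For CVaR and the original constraints (2), arbitrary measurable policies in the trust region obey

$$\Phi[C']\le d\Big(1+\frac{2\eta T}{1-\xi}\Big).$$

By (3), this slack is optimal up to an absolute constant when $T\ge4$, $\xi\ge1/8$ and $\delta T\le1-\xi$. The next theorem, proved in Sec. 7, gives optimality for every $L$.

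**Theorem 5.3** (Matching lower bound)**.** *Let $g$ be bounded and not almost everywhere constant. There is $c_g>0$ with the following property. For all $\delta\in(0,1)$, $L\in(0,\infty]$ and $T\ge7$, there are a CMDP with countably many states and policies $\pi,\pi'$ such that:*

1. *every trajectory costs at most $B=2$, and every state has at most two actions;*
2. *both policies are $L$-log-Lipschitz and give each available action probability at least $1/4$, and Assump. 2.2 holds;*
3. *wherever the policies differ, the law of $C^\pi(x,a)$ does not depend on $a$, so (4) holds with $d=\Phi[C]$;*
4. *$\Phi[C']\ge d+c_g\min\{1,\varepsilon\}$.*

With zero rewards, this $\pi'$ solves the improvement problem. When all trajectories cost at most $B$, the violation is trivially at most $B$. The two theorems therefore determine the worst-case violation under (4) up to a factor depending only on $g$. By item 3, no other state-level test of the future cost distribution under $\pi$ can distinguish this update from keeping $\pi$.

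**Unbounded weights.** Let $g$ be any density and $\omega$ the modulus of continuity of $h$. If $\Phi[C^\circ]\le d$ and $C'\le B$, then $\Phi[C']\le d+2B\,\omega(2\varepsilon)$. To see this for $\varepsilon>0$, apply $\omega(v)\le(1+v/(2\varepsilon))\,\omega(2\varepsilon)$ to $v=|F_{C'}(y)-F_{C^\circ}(y)|$ and integrate over $[0,B]$. This covers the Wang and cumulative probability weighting distortions.

**The convention $u_t\equiv1$.** The two conventions agree wherever the accumulated cost has no atoms. With atoms, the proof of Thm. 5.2 applies unchanged to $u_t\equiv1$ whenever $L^2T<1$. This includes $L=L_\delta\delta$ for small $\delta$. For larger $L$ we rely on randomized levels, since otherwise an arbitrarily small update can move a whole atom across a threshold of the policy.

### 5.2 Practical Implementation

Suppose $L\sqrt T\ge1$. To guarantee a violation below a small fixed fraction of $B$, a radius $\delta$ of order $1/(\ell T)$ is then both sufficient and, in the worst case, necessary.

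Larger steps become safe with one additional evaluation of the backward distributions. Compute the laws $\mu_t^\circ$ of $(s_t,Z_t)$ in the frozen run, and deploy the recalibrated policy

$$\pi''(\cdot|s,\tau)=\int_0^1\pi'\Big(\cdot\,\Big|\,s,\ \tau_{\mu_t}\big(s,F^{-1}_{\mu^\circ_t}(\tau|s),u\big)\Big)\,du .$$

**Corollary 5.4.** *Under either hypothesis of Lemma 5.1, the quantile-level-driven policy $\pi''$ is exactly feasible.*

*Proof.* Suppose that $(s_t,Z_t)$ has law $\mu_t^\circ$ under $\pi''$, as it does for $t=0$. Its quantile level $\tau_t$ then satisfies $F^{-1}_{\mu_t^\circ}(\tau_t|s_t)=Z_t$ almost surely. So $\pi''$ draws the action as the frozen run does, and the next law is $\mu^\circ_{t+1}$. By induction, its total cost has the law of $C^\circ$. ∎

The price of recalibration is that $\pi''$ need not stay in the trust region or remain log-Lipschitz.

## 6 RELATED WORKS

For expected costs, Achiam et al. [1] bound the violation after a trust-region step, while Chow et al. [5] and Satija et al. [14] derive state-level constraints. For risk constraints, the usual approach adds the accumulated cost to the state [3, 4, 10, 15]. Within that approach, Kim et al. [8] prove a performance difference identity and tabular convergence for spectral constraints. Tangri and Calliess [16] bound the violation of a moment-based surrogate for Value-at-Risk. Ren et al. [11] conservatively reduce spectral constraints to expected-cost constraints on an augmented state. In these augmented models, the extra coordinate is a fixed function of the history. Their analyses therefore correspond to our frozen run and do not account for quantile drift. Our Lemma 5.1 adapts the telescoping argument of Kakade and Langford [7], following the ideas of [5, 8].

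The closest work is [17], which introduced the policy class, RACO and DCPI. It contains the only earlier feasibility guarantee for this class that we know of. Our comparison uses the statement in its main text and does not depend on the formula for $D$.

Two of our tools come from the theory of nonlinear Markov processes. Lemma 4.1 is a state-conditional, discrete-time analogue of the Wasserstein contraction that Jourdain and Reygner [6] prove for rank-based diffusions. Lemma 4.2 follows the entropy and Pinsker method that Lacker [9] uses for McKean–Vlasov equations. What we add is their combination through telescoping restarts, which removes the exponential dependence on the horizon, and the matching constructions below.

## 7 WORST-CASE ENVIRONMENTS

This section proves Thm. 5.3. We may assume $\delta\le1/2$: for $T\ge7$, the quantity $\min\{1,\varepsilon\}$ already equals its largest value $\min\{1,L\sqrt T\}$ at $\delta=1/2$. Put $n=\lfloor(T-5)/2\rfloor$, so that $T\le8n$. Below, $c_0$ denotes positive absolute constants. Steps with no described choice have a single action, and steps with no described cost are free.

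The first phase takes $n+3$ steps and creates an imbalance in accumulated cost between two rooms. The second takes $n+2$ steps and converts the imbalance into risk. One idle step is added if needed.

### 7.1 Two Building Blocks

As in TRE, the agent pays a cost of 0 or 1, its type, which the state then forgets. We say a state has *mass* $m$ and *excess* $e$ if it is visited with probability $m$, of which $m/2+e$ comes from type 1. A transition of the environment splits mass and excess in the same proportions. Define

$$\varphi(\tau)=16\big(|\tau-\tfrac12|-\tfrac14\big)_+,\qquad\psi(\tau)=\operatorname{sign}(\tau-\tfrac12)\,\varphi(\tau).$$

**Lemma 7.1.** *Let $\gamma\le\ell/200$, let $|\theta-\frac12|,|v-\frac12|\le\gamma$, and let $|w|\le\min\{\gamma,\delta/16\}$. At a state with actions $\pm$, set*

$$\pi(+|s,\tau)=\theta+(v-\theta)\varphi(\tau),\qquad\pi'(+|s,\tau)=\pi(+|s,\tau)+w\,\psi(\tau).$$

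*Then item 2 of Thm. 5.3 holds at this state. If $|e|\le m/4$ under $\pi'$, action $+$ carries mass $mv$ and excess $e\theta+mw/2$, and action $-$ carries the rest. If $e=0$ under $\pi$, each type takes action $+$ with probability $v$.*

Mass thus moves according to $v$, while excess moves according to $\theta$.

For the second block, put $R=\lceil3\sqrt n\rceil$. Let $Y$ be a walk from 0 with steps $\pm1$ and upward probability $1/2+\gamma$, absorbed at $\pm R$. After $n$ steps, draw an *output* $\chi\in\{\pm1\}$ with conditional mean $Y_n/R$. Write $\beta(\gamma)=\mathbb E\chi$.

**Lemma 7.2.** *If $0\le\gamma\le1/(12\sqrt n)$, then $\frac38\gamma\sqrt n\le\beta(\gamma)\le\frac23\gamma\sqrt n$. Moreover, $\mathbb P_\gamma(Y_j=y)\le2\,\mathbb P_0(Y_j=y)$ for all $j\le n$ and all $y$.*

Appendix A.6 proves both lemmas.

The first phase will end in two rooms $\sigma=\pm1$, each of mass $1/2$. Room $\sigma$ will have excess $0$ under $\pi$ and excess $\sigma e_*$ under $\pi'$, where $0<e_*\le1/16$.

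### 7.2 First Phase for $n\ell^2<1$: The Coin Environment

After an idle first step, the agent's actions drive the walk $Y$, and both policies ignore $\tau$. The upward probability is $1/2$ under $\pi$ and $1/2+\gamma_1$ under $\pi'$, where $\gamma_1=\min\{\delta/2,\,1/(12\sqrt n)\}$. These choices satisfy item 2.

The environment then draws the output $\chi$ and an independent uniform room $\sigma$. In the next step it charges one unit if $\chi=\sigma$, and the state keeps only $\sigma$. Under $\pi'$, the type-1 mass in room $\sigma$ is $(1+\sigma\beta(\gamma_1))/4$. Hence $e_*=\beta(\gamma_1)/4\le1/72$, and

$$e_*\ge c_0\min\{1,\delta\sqrt n\}.\tag{5}$$

### 7.3 First Phase for $n\ell^2\ge1$: The Conveyor Environment

Here the update creates excess near the center of a line at every step. The bulk of the mass drifts inward, while the excess drifts outward and so escapes cancellation. Set

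$$\gamma=\frac\ell{200},\qquad p_\pm=\frac12\pm\gamma,\qquad\varrho=\frac{p_-}{p_+},\qquad w_0=\min\Big\{\frac\delta{16},\ \gamma,\ \frac1{16n\gamma}\Big\}.$$

The sites are $i\in\mathbb Z+\frac12$, and action $\pm$ moves to $i\pm1$. Let $U$ be the kernel that moves right with probability $\theta(i)$, where $\theta(i)=p_+$ for $i>0$ and $\theta(i)=p_-$ for $i<0$. Let $V$ move right with probability $1-\theta(i)$. By detailed balance, the measure

$$\bar m(i)=\tfrac{1-\varrho}4\,\varrho^{|i|-1/2}$$

is stationary for $V$, and its total mass is $1/2$. Define

$$\lambda(i)=\tfrac{w_0}2\big(\bar m(i-1)-\bar m(i+1)\big).$$

This function is odd and is positive for $i>0$. Telescoping gives $\sum_i|\lambda(i)|=2w_0\bar m(\frac12)=w_0\gamma/p_+\le2w_0\gamma$.

**Dynamics.** The first two steps draw and charge a uniform type. Independently of the type, they place the agent at site $i$ with probability $\bar m(i)$, or in a depot with probability $1/2$. In each of the next $n$ steps, the depot releases mass $4|\lambda(i)|$ to site $i$. This is possible because the total release is at most $8nw_0\gamma\le1/2$. The released mass has zero excess. Its purpose is to maintain the condition $|e|\le m/4$.

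Define $b_0=0$ and $b_{j+1}=b_jU+4|\lambda|$, and put $m_j=\bar m+b_j$. At site $i$ in step $j$, use the policies of Lemma 7.1 with

$$\theta=\theta(i),\qquad v=\frac{\bar m(i)(1-\theta(i))+b_j(i)\theta(i)}{m_j(i)},\qquad w=\frac{w_0\bar m(i)}{m_j(i)} .$$

These parameters satisfy the hypotheses of that lemma.

We claim that under $\pi'$ the masses are $m_j$ and the excesses are $e_j$, where $e_0=0$ and $e_{j+1}=e_jU+\lambda$. Comparing the two recursions gives $|e_j|\le b_j/4\le m_j/4$. So if the claim holds at step $j$, Lemma 7.1 applies. It gives the next mass $\bar mV+b_jU+4|\lambda|=m_{j+1}$ and the next excess $e_jU+\lambda$, which proves the claim. Under $\pi$, the masses are the same and the excesses vanish.

**Entering the rooms.** Let $f$ be the odd function with $f(i)=1-2p_-\varrho^{\,i-1/2}$ for $i>0$. Direct substitution, including at $i=\pm\frac12$, gives

$$|f|\le1,\qquad Uf=f,\qquad f(i+1)-f(i-1)=2(1-\varrho)\varrho^{|i|-1/2}.$$

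Summation by parts then yields

$$\sum_i\lambda(i)f(i)=\frac{w_0}2\sum_i\bar m(i)\big(f(i+1)-f(i-1)\big)=\frac{w_0(1-\varrho)}{2(1+\varrho)}=w_0\gamma .$$

Therefore $\sum_ie_n(i)f(i)=nw_0\gamma$, while $\sum_ie_n(i)=0$.

In the last step of the phase, site $i$ leads to room $\sigma$ with probability $(1+\sigma f(i))/2$, and the depot leads to a uniform room. Since $m_n$ is even and $f$ is odd, each room has mass $1/2$. We obtain $e_*=nw_0\gamma/2\le1/32$. Since $n\gamma^2\ge200^{-2}$,

$$e_*\ge c_0\min\{1,\delta\ell n\}.\tag{6}$$

### 7.4 Second Phase: From Imbalance to Risk

In room $\sigma$, the agent drives a new walk $Y$, with state $(\sigma,Y_j)$. Both policies follow Lemma 7.1 with $v=1/2$, $w=0$ and $\theta=1/2+\gamma_2$, where $\gamma_2=\min\{\ell/200,\,1/(12\sqrt n)\}$.

By induction, under $\pi'$ the state $(\sigma,y)$ at step $j$ has mass $\frac12\mathbb P_0(Y_j=y)$ and excess $\sigma e_*\mathbb P_{\gamma_2}(Y_j=y)$. The condition $|e|\le m/4$ holds throughout, by Lemma 7.2 and $e_*\le1/16$.

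Finally, the environment draws the output $\chi$ and charges a second unit if $\chi=\sigma$. The charged agents have mass $1/2$ and excess $\Delta=e_*\beta(\gamma_2)\le1/16$. The total costs $0,1,2$ thus have probabilities

$$\big(\tfrac14,\tfrac12,\tfrac14\big)\ \text{ under }\pi,\qquad\big(\tfrac14+\Delta,\ \tfrac12-2\Delta,\ \tfrac14+\Delta\big)\ \text{ under }\pi'.$$

Charging on $\chi=-\sigma$ instead replaces $\Delta$ by $-\Delta$.

If $n\ell^2<1$, then $\ell=L$ and $\beta(\gamma_2)\ge c_0L\sqrt n$, so (5) gives $\Delta\ge c_0\min\{L\sqrt n,\delta Ln\}$. If $n\ell^2\ge1$, then $\beta(\gamma_2)\ge c_0$, so (6) gives $\Delta\ge c_0\min\{1,\delta\ell n\}$. In both cases,

$$\Delta\ge c_0\min\{1,\varepsilon\}.\tag{7}$$

**The critics do not see the update.** Under $\pi$, all excesses in the second phase vanish. Either type then performs a fair walk, so the second charge is a fair coin independent of the first phase. The two policies differ only during the walk of the first phase. In the conveyor environment, the future cost there is one fair coin for either action. In the coin environment, it is the sum of two independent fair coins, because $\sigma$ is drawn after the walk. This proves item 3.

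**Adapting to $g$.** The function $h$ is Lipschitz and not linear. It therefore has points of differentiability $0<q_1<q_2<1$ with $h'(q_1)\ne h'(q_2)$.

Modify the first transition so that the agent enters the environment above with a small probability $\alpha$. Otherwise it enters one of three separate chains of states, with total costs 0, 1 and 2. The quantile levels inside the environment are unaffected. If $\alpha\le\min\{q_1,\,q_2-q_1,\,1-q_2\}$, the chains can be weighted so that $\mathbb P(C=2)=q_1$ and $\mathbb P(C\ge1)=q_2$. Then

$$\Phi[C']-\Phi[C]=h(q_1\pm\alpha\Delta)-h(q_1)+h(q_2\mp\alpha\Delta)-h(q_2),$$

where the sign is ours to choose. Fix $\alpha$ small enough, depending only on $h$. By differentiability, one of the two signs makes this at least $\frac12|h'(q_1)-h'(q_2)|\,\alpha\Delta$. Together with (7), this proves Thm. 5.3. ∎

## 8 CONCLUSION AND DISCUSSION

State-level constraints certify a new policy under the old quantile maps, and the remaining violation is caused by quantile drift. We showed that its worst-case order is $\min\{1,\delta T,\delta LT,L\sqrt T\}$. A policy may therefore depend arbitrarily on the quantile level and still have a violation that vanishes with $\delta$, and recalibration removes the violation altogether.

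Our results concern feasibility with exact critics. They do not address estimation error or convergence to an optimal policy. For finite $L$, we also leave open the best dependence of the constant on the risk measure.

## REFERENCES

[1] Joshua Achiam, David Held, Aviv Tamar, and Pieter Abbeel. 2017. Constrained policy optimization. In *ICML*.

[2] Eitan Altman. 1999. *Constrained Markov Decision Processes*. Chapman and Hall/CRC.

[3] Nicole Bäuerle and Alexander Glauner. 2021. Minimizing spectral risk measures applied to Markov decision processes. *Mathematical Methods of Operations Research* 94.

[4] Yinlam Chow, Mohammad Ghavamzadeh, Lucas Janson, and Marco Pavone. 2018. Risk-constrained reinforcement learning with percentile risk criteria. *JMLR* 18.

[5] Yinlam Chow, Ofir Nachum, Edgar Duenez-Guzman, and Mohammad Ghavamzadeh. 2018. A Lyapunov-based approach to safe reinforcement learning. In *NeurIPS*.

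[6] Benjamin Jourdain and Julien Reygner. 2013. Propagation of chaos for rank-based interacting diffusions and long time behaviour of a scalar quasilinear parabolic equation. *Stochastic Partial Differential Equations: Analysis and Computations* 1. arXiv:1211.4818.

[7] Sham Kakade and John Langford. 2002. Approximately optimal approximate reinforcement learning. In *ICML*.

[8] Dohyeong Kim, Taehyun Cho, Seungyub Han, Hojun Chung, Kyungjae Lee, and Songhwai Oh. 2024. Spectral-risk safe reinforcement learning with convergence guarantees. In *NeurIPS*.

[9] Daniel Lacker. 2018. On a strong form of propagation of chaos for McKean–Vlasov equations. *Electronic Communications in Probability* 23. arXiv:1805.04476.

[10] Mehrdad Moghimi and Bernardo Ávila Pires. 2026. Utility-constrained policy optimization. arXiv:2606.14029.

[11] Kai Ren, Tingting Ni, and Maryam Kamgarpour. 2026. A unified approach to risk-constrained reinforcement learning. arXiv:2612.07728.

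[12] R. Tyrrell Rockafellar and Stanislav Uryasev. 2000. Optimization of conditional value-at-risk. *Journal of Risk* 2.

[13] Ludger Rüschendorf. 2009. On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference* 139.

[14] Harsh Satija, Philip Amortila, and Joelle Pineau. 2020. Constrained Markov decision processes via backward value functions. In *ICML*.

[15] Aivar Sootla, Alexander I. Cowen-Rivers, Taher Jafferjee, Ziyan Wang, David H. Mguni, Jun Wang, and Haitham Ammar. 2022. Sauté RL: Almost surely safe reinforcement learning using state augmentation. In *ICML*.

[16] Rohan Tangri and Jan-Peter Calliess. 2026. Cantelli constrained policy optimization. arXiv:2601.22993.

[17] Zhaoxing Yang, Haiming Jin, Yao Tang, and Guiyun Fan. 2024. Risk-aware constrained reinforcement learning with non-stationary policies. In *AAMAS*.

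## A PROOFS

We use the chain rule and the data processing inequality for relative entropy, together with two standard facts.

**(F1)** For laws $P,Q$ on $\mathbb R$, Pinsker's inequality gives $\sup_y|F_P(y)-F_Q(y)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$. If $Q$ is supported on $[0,B]$ and the entropy is finite, then so is $P$. In that case $W_1(P,Q)\le B\sqrt{\mathrm{KL}(P\|Q)/2}$.

**(F2)** If $X=\log(dP/dQ)$ lies in an interval of length $2b$ and $P,Q$ are equivalent, then $\mathrm{KL}(P\|Q)\le b^2/2$. Indeed, Hoeffding's lemma gives $0=\log\mathbb E_Pe^{-X}\le-\mathbb E_PX+b^2/2$.

### A.1 Proof of Proposition 3.1

Positivity refers to action densities with respect to a common reference measure. Given $a_0$, the law of the state-action trajectory under $\pi'$ is therefore absolutely continuous with respect to its law under $\pi$. This holds however the quantile levels are computed. Hence

$$\Phi[C^{\pi'}(x_0,a_0)]\le\operatorname{ess\,sup}C^{\pi'}(x_0,a_0)\le F^{-1}_{C^\pi(x_0,a_0)}(1).$$

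Average over $a_0\sim\pi'(\cdot|x_0)$ and apply (2) with $\nu=\tau=1$ and $z(x_0)=0$. ∎

### A.2 Proof of Lemma 4.1

Draw $s$ from the common marginal and an independent uniform $\tau$. Then draw $a\sim\pi'(\cdot|s,\tau)$ and $s^+\sim p(\cdot|s,a)$. Put

$$X=F_\nu^{-1}(\tau|s)+c(s,a),\qquad Y=F_\mu^{-1}(\tau|s)+c(s,a).$$

By the properties stated before Def. 2.1, $(s^+,X)\sim\Gamma^{\pi'}\nu$ and $(s^+,Y)\sim\Gamma^{\pi'}\mu$. So the next state marginals agree. Given $s^+$, the pair $(X,Y)$ couples the two conditional cost laws. Thus

$$\mathcal W(\Gamma^{\pi'}\nu,\Gamma^{\pi'}\mu)\le\mathbb E|X-Y|=\mathbb E\big|F_\nu^{-1}(\tau|s)-F_\mu^{-1}(\tau|s)\big|=\mathcal W(\nu,\mu).\qquad∎$$

### A.3 Proof of Lemma 4.2

We may assume that the right-hand side is finite. Let $\kappa(s)=\sup_z|F_\nu(z|s)-F_\mu(z|s)|$, so that $|\tau_\nu(s,z,u)-\tau_\mu(s,z,u)|\le\kappa(s)$. If $L=\infty$, then $J(\nu,\mu)=0$, and so $\kappa=0$ almost everywhere.

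Compare $\pi'(\cdot|s,\tau_\nu)$ with $\pi(\cdot|s,\tau_\mu)$ through the intermediate law $\pi'(\cdot|s,\tau_\mu)$. By Assump. 2.2, their log-likelihood ratio lies in

$$\big[\log(1-\delta)-L\kappa(s),\ \log(1+\delta)+L\kappa(s)\big].$$

By (F2), their relative entropy is at most $(\eta+L\kappa(s))^2/2\le\eta^2+L^2\kappa(s)^2$. By (F1), $\int\kappa^2\,dm_\nu\le J(\nu,\mu)/2$. Now apply the chain rule to the two laws of $(s,z,u,a)$. Then apply data processing to the common transition to the next state and accumulated cost. ∎

### A.4 Proof of Lemma 4.3

**State marginals.** Let $m_t,m_t'$ be the state marginals of $\mu_t,\mu'_t$, and put $K_t=\mathrm{KL}(m'_t\|m_t)$. In both runs, the quantile level is uniform and independent of the state. The chain rule for $(s,\tau,a)$, (F2) and data processing give $K_{t+1}\le K_t+\eta^2/2$. Since $K_0=K_T=0$,

$$\zeta_t:=K_t-K_{t+1}+\eta^2\ge0,\qquad\sum_{t<T}\zeta_t=T\eta^2.\tag{8}$$

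**One block.** Split the horizon into at most $\lceil\ell^2T\rceil$ consecutive blocks of length at most $N=\lceil\ell^{-2}\rceil$. Consider a block from step $t_0$ to step $t_1$. Start a hybrid run with the new state marginal and the old conditional costs:

$$\nu_{t_0}(ds,dz)=m'_{t_0}(ds)\,\mu_{t_0}(dz|s),\qquad\nu_{t+1}=\Gamma^{\pi'}\nu_t .$$

By Lemma 4.1, each $\nu_t$ has state marginal $m_t'$, and

$$\mathcal W(\mu'_{t_1},\nu_{t_1})\le\mathcal W(\mu'_{t_0},\nu_{t_0})=\mathcal W(\mu'_{t_0},\mu_{t_0}).\tag{9}$$

Put $J_t=J(\nu_t,\mu_t)$. Then $J_{t_0}=0$, and the chain rule gives $\mathrm{KL}(\nu_t\|\mu_t)=K_t+J_t$. Lemma 4.2 becomes

$$J_{t+1}\le(1+L^2/2)\,J_t+\zeta_t .$$

If $L\ge1$, the block has one step and $J_{t_1}\le\zeta_{t_0}$. If $L<1$, then $(1+L^2/2)^{N-1}\le e^{1/2}<2$. Since every $\zeta_t$ is nonnegative, both cases give $J_{t_1}\le2\sum_{t_0\le t<t_1}\zeta_t$.

Costs are nonnegative, so $Z_{t_1}\le C\le B$ under $\pi$. By (F1) and Jensen's inequality, $\mathcal W(\nu_{t_1},\mu_{t_1})\le B\sqrt{J_{t_1}/2}$. Apply the triangle inequality for $W_1$ at each state, integrate against $m'_{t_1}$, and use (9):

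$$\mathcal W(\mu'_{t_1},\mu_{t_1})\le\mathcal W(\mu'_{t_0},\mu_{t_0})+B\Big(\sum_{t_0\le t<t_1}\zeta_t\Big)^{1/2}.$$

**Summing the blocks.** We have $\mathcal W(\mu_0',\mu_0)=0$. Since there is one terminal state, $\mathcal W(\mu'_T,\mu_T)=W_1(C',C)$. Summing over the blocks and applying Cauchy–Schwarz with (8) gives $W_1(C',C)\le B\sqrt{\lceil\ell^2T\rceil\,T\eta^2}$. ∎

### A.5 Proofs of Lemma 5.1 and Theorem 5.2

Let $P$, $P'$ and $P^\circ$ be the laws of $(s_t,u_t,a_t)_{t<T}$ in the old, new and frozen runs. The old and frozen runs use the same quantile maps. So the chain rule and (F2) give

$$\mathrm{KL}(P^\circ\|P)\le T\eta^2/2.\tag{10}$$

In particular $P^\circ\ll P$. Hence $C^\circ\le B$ and $Z_t=z(x_t)$ hold almost surely in the frozen run.

*Proof of Lemma 5.1.* Suppose (2) holds and $1\in\operatorname{supp}g$. At $x_0$ with $\tau=1$, the constraint states that $C\le d$ almost surely. By absolute continuity $C^\circ\le d$, so $\Phi[C^\circ]\le d$.

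Now suppose (4) holds. Fix $y$, and let $M_t(s,z)$ be the probability that the total cost exceeds $y$ when the old run continues from $(s,z)$ at step $t$. Under $P^\circ$, the definition of $A$ gives

$$\mathbb E^\circ\big[M_{t+1}(s_{t+1},Z_{t+1})-M_t(s_t,Z_t)\big]=\mathbb E^\circ A(y|x_t).$$

Summing over $t$, we get

$$\mathbb P(C^\circ>y)=\frac1T\sum_{t<T}\mathbb E^\circ\big[S(y)+TA(y|x_t)\big].$$

Since $h\le H_y$ on $[0,1]$ and $H_y$ is convex, Jensen's inequality and Fubini's theorem give

$$\Phi[C^\circ]\le\frac1T\sum_{t<T}\mathbb E^\circ\int_0^BH_y\big(S(y)+TA(y|x_t)\big)\,dy\le d.\qquad∎$$

*Proof of Theorem 5.2.* Since $\varepsilon=\min\{L\sqrt T,\ \eta\ell T\}$, we prove two bounds.

**The bound by $L\sqrt T$.** We may assume $L<\infty$. Put $\kappa_t(s)=\sup_z|F_{\mu'_t}(z|s)-F_{\mu_t}(z|s)|$. After the same history, the new and frozen runs apply $\pi'$ at quantile levels that differ by at most $\kappa_t(s_t)$. The chain rule and (F2) give $\mathrm{KL}(P'\|P^\circ)\le\frac{L^2}2\sum_t\int\kappa_t^2\,dm'_t$. By data processing and (F1),

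$$W_1(C',C^\circ)\le\frac{BL}2\Big(\sum_{t<T}\int\kappa_t^2\,dm'_t\Big)^{1/2}.\tag{11}$$

Since $\kappa_t\le1$, this is at most $BL\sqrt T/2$.

**The bound by $\eta\ell T$ when $\ell^2T<1$.** Here $\ell=L$. Since $J\le\mathrm{KL}$, Lemma 4.2 gives

$$\mathrm{KL}(\mu'_{t+1}\|\mu_{t+1})\le(1+L^2/2)\,\mathrm{KL}(\mu'_t\|\mu_t)+\eta^2 .$$

Thus $\mathrm{KL}(\mu'_t\|\mu_t)\le2T\eta^2$ for all $t$, and (F1) gives $\int\kappa_t^2\,dm_t'\le T\eta^2$. Substituting into (11) yields $W_1(C',C^\circ)\le B\eta LT/2$. Neither this case nor Lemma 5.1 uses uniformity of the quantile levels, so both remain valid for $u_t\equiv1$.

**The bound by $\eta\ell T$ when $\ell^2T\ge1$.** Now $\lceil\ell^2T\rceil\le2\ell^2T$ and $\sqrt T\le\ell T$. By Lemma 4.3, (10) and (F1),

$$W_1(C',C^\circ)\le W_1(C',C)+W_1(C,C^\circ)\le\sqrt2\,B\eta\ell T+\tfrac12B\eta\sqrt T\le2B\eta\ell T .$$

This proves $W_1(C',C^\circ)\le2B\varepsilon$. The risk bounds follow from (1) and Lemma 5.1. ∎

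### A.6 Proofs of Lemmas 7.1 and 7.2

*Proof of Lemma 7.1.* The functions $\varphi$ and $\psi$ are bounded by 4 in absolute value and are 16-Lipschitz. So all action probabilities lie within $13\gamma<1/4$ of $1/2$, and they are $48\gamma$-Lipschitz in $\tau$. Their logarithms are Lipschitz with coefficient $192\gamma\le L$. Also $|\pi'/\pi-1|\le16|w|\le\delta$. This gives item 2.

Both $\varphi$ and $\psi$ vanish on $[1/4,3/4]$. Over the top quarter, each has integral $1/2$. Over the bottom quarter, their integrals are $1/2$ and $-1/2$. Action $+$ therefore carries mass $mv$.

Type 1 occupies the levels above $1/2-e/m$, and this point lies in $[1/4,3/4]$. The type-1 mass that takes action $+$ is

$$m\int_{1/2-e/m}^1\pi'(+|s,\tau)\,d\tau=\Big(\frac m2+e\Big)\theta+\frac{m(v-\theta)}2+\frac{mw}2=\frac{mv}2+e\theta+\frac{mw}2 .$$

Finally, if $e=0$ under $\pi$, the level of each type is uniform on one half of $[0,1]$. The average of $\pi(+|s,\cdot)$ over either half is $v$. ∎

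*Proof of Lemma 7.2.* The drift of the unabsorbed walk over $n$ steps is $2\gamma n\le\sqrt n$. Absorption by step $n$ thus requires the centered walk to reach absolute value at least $2\sqrt n$. By Kolmogorov's maximal inequality, this has probability at most $1/4$. Hence

$$\mathbb EY_n=2\gamma\sum_{j<n}\mathbb P(|Y_j|<R)\in\big[\tfrac32\gamma n,\ 2\gamma n\big].$$

Dividing by $R\in[3\sqrt n,4\sqrt n]$ gives the bounds on $\beta$.

Consider a path ending at $y$, with $n_+$ upward and $n_-$ downward moves. Its likelihood ratio against the fair walk is

$$(1+2\gamma)^{n_+}(1-2\gamma)^{n_-}\le e^{2\gamma y}\le e^{2\gamma R}\le e^{2/3}<2 .$$

Summing over such paths proves the last claim. ∎
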